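# The capacity cost of silent synapses in neurons with arbitrary dendritic non-linearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations by Lauditi et al. indicate that dendritic non-linearities can silence well over half of a neuron's excitatory synapses at maximal capacity, without any robustness constraint. We prove a limit on this effect that holds for every non-linearity. The setting is the storage of random binary patterns with a fixed number of branches, many synapses per branch, bounded mean squared weights, and an arbitrarily small fixed tolerance on the dendritic inputs. Suppose that at most a fraction $\rho<1/2$ of the synapses on each branch are non-zero. The neuron then has at most an explicit fraction $\Gamma(\rho)<1$ of the capacity that it has with all synapses available and adjustable dendritic thresholds. At the cortical connection probability $\rho=0.12$, the loss exceeds 26%. A linear neuron with a vanishing output coding level loses 29%, so the bound is close to optimal. In the same setting we find the exact optimal bound for weights of either sign. For unbiased inputs, we also show that the sign constraint never costs more than a factor of two.

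---

Most pairs of neighboring cortical pyramidal cells are not functionally connected: the measured connection probability is about 0.12 [1]. One explanation is that silent synapses are a by-product of optimal storage. In a perceptron [2] with excitatory weights, the sign constraint halves the capacity [3], and half of the synapses vanish when capacity is reached. Larger silent fractions appear when a robustness margin is imposed, at the expense of the number of stored patterns [4].

Lauditi et al. [5] proposed a second mechanism. They studied a two-layer neuron with the dendritic non-linearity measured in [6], using a replica symmetric calculation. At zero margin and fixed dendritic inhibition, they found silent fractions well above one half. They fitted cortical weights with 76% of silent synapses, and reported that the observed 88% was out of reach of their model. This leaves open whether a better non-linearity could provide the observed sparsity at no cost in capacity.

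The cost of weight constraints has mostly been studied for linear neurons. Replica symmetric formulas are known for optimal dilution [7] and for a prescribed weight distribution [8], and convex problems are governed by the statistical dimension of the constraints [9]. With dendritic non-linearities the problem is non-convex. Existing work estimates or bounds capacities and free energies, using full replica symmetry breaking [10], random duality [11] or Hamilton–Jacobi methods [12]. We know of no earlier bound on the relative cost of sparsity that holds for all non-linearities.

Here we prove such a bound, by comparing two neurons without computing the capacity of either. A task solved by a sparse neuron can also be solved by a neuron with strictly fewer inputs, if it may use all of them and adjust its dendritic thresholds. The saving does not depend on the non-linearity, the number of branches or the coding levels, and the proof does not assume replica symmetry.

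## I. Single neuron model

The neuron has $K$ branches with $n=N/K$ binary inputs each. As in [5], the dendritic and somatic inputs are

$$
\lambda_l=\frac1{\sqrt n}\sum_{i=1}^nW_{li}\xi_{li}-\sqrt n\,\theta_{d,l},\qquad 
\Delta=\frac1{\sqrt K}\sum_{l=1}^Kg(\lambda_l)-\sqrt K\,\theta_s .
$$

Let $U_\sigma\subset\mathbb R^K$ be the set of vectors $\lambda$ that give the output $\sigma\in\{0,1\}$, with a margin if one is required. Our upper bounds hold for arbitrary sets $U_0,U_1$ that do not depend on $n$. They therefore also cover non-monotone or branch-dependent non-linearities, and deeper trees whose upper layers are fixed.

### Constraints on weights and inhibition

We require that at most $\rho n$ weights on each branch be non-zero. The superscript $+$ refers to non-negative weights, and $\pm$ to weights of either sign. Unless stated otherwise, the real thresholds $\theta_{d,l}$ are chosen together with the weights. The model of [5], with a prescribed common value $\theta_d$, is a restriction of this one.

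### Learning task

There are $P=\lfloor\alpha N\rfloor$ patterns. Inputs $\xi^\mu_{li}$ and labels $\sigma^\mu$ are independent Bernoulli variables with means $f_{\rm in},f_{\rm out}\in(0,1)$.

A load $\alpha$ is *attainable* if there are constants $\eta>0$ and $R<\infty$ such that, for infinitely many $n$ and with probability at least $\eta$, some allowed weights and thresholds satisfy

$$
|W_l|^2\le R^2n\quad\text{for all }l,\qquad \lambda^\mu+[-\eta,\eta]^K\subset U_{\sigma^\mu}\quad\text{for all }\mu. \tag{1}
$$

The capacities $\alpha_c^+(\rho)$ and $\alpha_c^\pm(\rho)$ are the suprema of the attainable loads. No errors are allowed. The tolerance $\eta$ can be arbitrarily small, and for Lipschitz $g$ any positive extra somatic margin provides one.

## II. Storage capacity

### Analytical methods

We remove the sparse inputs of a branch one at a time, and replace each by a random number of inputs with no sparsity constraint. The cavity method gives the value of either kind of input as an optimization over random variables on Wiener space. Both values depend on the same unknown order parameter, so it is enough to compare them for every order parameter.

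Appendix A proves this comparison by a reflection argument. Appendix B carries out the replacement for Gaussian inputs. Appendix C returns to binary inputs and error-free storage.

### Critical capacity

Let $G$ be the standard Gaussian density and $H(x)=\int_x^\infty G$. For $0<\rho\le1/2$, define $B$ by $H(B)=\rho$, and set

$$
\gamma(\rho)=\int_B^\infty z^2G(z)\,dz=\rho+BG(B),\qquad 
\delta(\rho)=\frac{G(B)^2}{1-\rho},\qquad 
\Gamma(\rho)=\frac{\gamma(\rho)+\delta(\rho)}{1/2+\delta(\rho)} .
$$

For $\rho<1/2$ we have $\gamma(\rho)<1/2$, and hence $\Gamma(\rho)<1$.

**Theorem 1.** *For every $K$, $U_0$, $U_1$, $f_{\rm in}$ and $f_{\rm out}$, the capacities defined by (1) satisfy:*

*(a)* $\alpha_c^+(\rho)\le\Gamma(\rho)\,\alpha_c^+(1)$ *for* $0<\rho<1/2$;

*(b)* $\alpha_c^\pm(\rho)\le2\gamma(\rho/2)\,\alpha_c^\pm(1)$ *for* $0<\rho<1$;

*(c)* $\alpha_c^\pm(1)\le2\,\alpha_c^+(1)$ *if* $f_{\rm in}=1/2$.

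The factor in (b) is the replica symmetric prediction of [7] for the perceptron, and the factor in (c) is that of [3]. The theorem turns both into bounds for every output rule.

### Comparison with the linear neuron

The next statement shows how little room is left. It is Gardner's sparse-coding asymptotics [2] with the weight constraints included, and is proved in Appendix D.

**Theorem 2.** *Let $K=1$, $U_1=(0,\infty)$ and $U_0=(-\infty,0]$. As $f_{\rm out}\to0$ with $\rho\in(0,1]$ and $f_{\rm in}$ fixed,*

$$
2f_{\rm out}\ln(1/f_{\rm out})\,\alpha_c^+(\rho)\to\gamma\big(\min(\rho,\tfrac12)\big),\qquad 
2f_{\rm out}\ln(1/f_{\rm out})\,\alpha_c^\pm(\rho)\to2\gamma(\rho/2).
$$

The constants in (b) and (c) are therefore the best universal constants. The best constant in (a) lies between $2\gamma(\rho)$ and $\Gamma(\rho)$. Numerically, these two functions never differ by more than 0.025.

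| Silent fraction $1-\rho$ | 0.50 | 0.70 | 0.76 | 0.88 | 0.95 |
|---|---|---|---|---|---|
| Capacity retained by any neuron, at most $\Gamma$ | 1 | 0.974 | 0.936 | 0.734 | 0.452 |
| Retained by the linear neuron as $f_{\rm out}\to0$ | 1 | 0.965 | 0.919 | 0.710 | 0.439 |

## III. Input connectivity sparsity

### Adjustable inhibition

Assume $0<\alpha_c^+(1)<\infty$. By Theorem 1(a), a neuron in which every branch has a silent fraction of at least $p_0>1/2$ cannot approach this capacity. Theorem 2 shows that no universal loss can be asserted at $p_0=1/2$. The perceptron value of one half is thus the exact point beyond which every non-linearity must pay for sparsity.

### Prescribed inhibition

Let $\alpha_c(\theta_d;\rho)$ be the capacity with non-negative weights and all thresholds equal to $\theta_d$. We say that capacity is reached with silent fraction $p_0$ if $\alpha_c(\theta_d;\rho)=\alpha_c(\theta_d;1)$ for all $\rho>1-p_0$. If this happens with $p_0>1/2$, then $\alpha_c(\theta_d;\rho)\le\alpha_c^+(\rho)$ and the continuity of $\Gamma$ give

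$$
\alpha_c(\theta_d;1)\le\Gamma(1-p_0)\,\alpha_c^+(1). \tag{2}
$$

Large silent fractions at fixed $\theta_d$ are not excluded by (2), but they imply that inhibition is limiting storage. At $p_0=0.76$, retuning the dendritic thresholds would raise the capacity by more than 6%. If some non-linearity reached $p_0=0.88$, retuning would raise it by more than 36%, with $g$, $\theta_s$ and the margin unchanged.

### Step non-linearity

The saturating non-linearities of [5] approach a step function at large $\theta_d$. For a step, retuning is unnecessary. If $\theta_{d,l}>0$, multiplying $W_l$ by $\theta_d/\theta_{d,l}$ moves the threshold to any prescribed $\theta_d>0$ without changing the output of the branch. If $\theta_{d,l}\le0$, the tolerance lets us take the branch to be always active, and large equal weights reproduce this with high probability.

So if a step neuron attains a load $\alpha$ with $\rho<1/2$, it stores any load below $\alpha/\Gamma(\rho)$ at the same $\theta_d$ once sparsity is dropped. Here storage is meant in the probabilistic sense of Section I, without the tolerance and the norm bound.

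## IV. Conclusions and future directions

Dendritic non-linearities can raise the capacity of a neuron, but they cannot make the relative cost of sparsity much smaller than it is for a linear neuron with sparse output. In this model, a cortical level of sparsity on every branch is incompatible with maximizing storage over both excitation and dendritic inhibition. Some further constraint must be active, such as a limit on inhibition or on total synaptic weight.

We have not closed the gap between $\Gamma(\rho)$ and $2\gamma(\rho)$, and we expect the latter to be the best constant. We also have not shown that the capacity at vanishing tolerance equals the capacity at zero tolerance. Finally, the proof gives no algorithm for finding the denser solution.

## Appendix A: Single-synapse problem

We treat the three parts of Theorem 1 together. Each has a source set $S$, a target set $S'$ and a rate $\Gamma_*$:

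- (a) $S=S'=\mathbb R_+$ and $\Gamma_*=\Gamma(\rho)$;
- (b) $S=S'=\mathbb R$ and $\Gamma_*=2\gamma(\rho/2)$;
- (c) $S=\mathbb R$, $S'=\mathbb R_+$, $\rho=1$ and $\Gamma_*=2$.

Let $(Z_t)_{0\le t\le q}$ be a Brownian motion. Its filtration $(\mathcal F_t)$ is enlarged by an independent uniform variable known at time zero. Write $w_t=\mathbb E[w\mid\mathcal F_t]$. For $\nu>0$ and a bounded measurable function $\zeta\ge0$, set

$$
J(w)=2\,\mathbb E[wZ_q]-\nu\,\mathbb Ew^2+\int_0^q\zeta(t)\,\mathbb Ew_t^2\,dt .
$$

**Lemma 1.** *Given $M,q_0,\varepsilon>0$, there is $M'$ such that the following holds for all $q\le q_0$, $\nu$ and $\zeta$. If $w$ takes values in $S\cap[-M,M]$ and $\mathbb P(w\ne0)\le\rho$, then some $w'$ with values in $S'\cap[-M',M']$ satisfies $J(w)\le\Gamma_*J(w')+\varepsilon$.*

### 1. Completing the square

Let $\Lambda_0=\nu-\int_0^q\zeta$ and $\Lambda=\max(\Lambda_0,\varepsilon/(6M^2))$. Define

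$$
Q(u)=\Lambda\,\mathbb Eu^2+\int_0^q\zeta(t)\,\mathbb E(u-u_t)^2dt,\qquad \tilde J(w)=2\,\mathbb E[wZ_q]-Q(w),
$$

so that $J(w)=\tilde J(w)+(\Lambda-\Lambda_0)\mathbb Ew^2$. Consider the centered Gaussian variable

$$
Y=\int_0^q\frac{dZ_t}{\Lambda+\int_0^t\zeta}.
$$

Exchanging the integrals gives $\Lambda Y+\int_0^q\zeta(t)(Y-Y_t)\,dt=Z_q$. The bilinear form of $Q$ therefore satisfies $Q(w,Y)=\mathbb E[wZ_q]$, and

$$
\tilde J(w)=T-Q(Y-w),\qquad T=Q(Y). \tag{A1}
$$

### 2. Two lower bounds

Suppose that $u=Y$ outside an event $A$. With the convention $\gamma(0)=0$, we claim that

$$
\mathbb P(A)\le2p<1\quad\Longrightarrow\quad Q(u)\ge(1-2\gamma(p))\,T, \tag{A2}
$$

$$
\mathbb P(A)\le\rho<\tfrac12\ \text{ and }\ u\le Y\quad\Longrightarrow\quad Q(u)\ge(1-\gamma(\rho)-\delta(\rho))\,T. \tag{A3}
$$

We compare $Q(u)$ with $Q(Y)$ term by term. For $t<q$, let $v^2=\mathbb E(Y-Y_t)^2$ and $y=(Y-u_t)/v$. Then $y=z+b$, where $b$ is $\mathcal F_t$-measurable and $z$ is a standard Gaussian independent of $\mathcal F_t$. The term $\mathbb Eu^2$ is treated in the same way, with $u_t$ and $Y_t$ replaced by zero.

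For (A2), the case $p=0$ is trivial. Otherwise choose $s$ with $H(s)=p$. Pointwise,

$$
(u-u_t)^2/v^2+s^2\mathbf 1_A\ge\min(y^2,s^2).
$$

For each fixed $b$, the variable $|z+b|$ stochastically dominates $|z|$. Hence

$$
\mathbb E(u-u_t)^2/v^2\ge\mathbb E\min(z^2,s^2)-2ps^2=1-2\gamma(p).
$$

For (A3), put $b_0=G(B)/(1-\rho)$ and $s=B+b_0>0$. Since $u\le Y$,

$$
(u-u_t)^2/v^2+s^2\mathbf 1_A\ge y_-^2+\min(y_+^2,s^2).
$$

Let $\phi(b)$ be the mean of the right side at fixed $b$. Then $\phi'(b)=2\,\mathbb P(y<s)\,\mathbb E[y\mid y<s]$. The conditional mean increases with $b$, because its derivative is a variance, and it vanishes at $b_0$. So $\phi$ is minimal at $b_0$. The claim follows from

$$
\phi(b_0)-\rho s^2=\mathbb E[(z+b_0)^2;\,z<B]=1-\gamma(\rho)-\delta(\rho).
$$

### 3. Reflection

Let $w\ge0$ with $\mathbb P(w\ne0)\le p<1/2$. We show that

$$
\tilde J(\max(w,Y))\ge\tilde J(w)+(\tfrac12-\gamma(p))\,T. \tag{A4}
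$$

Write $I(u,u')=\int_0^q\zeta(t)\,\mathbb E[u_tu'_t]\,dt$. If $u,u'\ge0$ and $uu'=0$, then

$$
Q(u-u')=Q(u)+Q(u')+2I(u,u'),\qquad I(u,u')\ge0.
$$

Put $e=Y-w$. Since $Y-\max(w,Y)=-e_-$, equation (A1) gives

$$
\tilde J(\max(w,Y))-\tilde J(w)=Q(e)-Q(e_-)=Q(e_+)+2I(e_+,e_-).
$$

Let $\check e$ be the image of $e_+$ under $Z\mapsto-Z$. This map preserves $Q$ and sends $Y$ to $-Y$. Since $e_+\le Y_+$, we have $0\le\check e\le Y_-\le e_-$. Moreover, $e_+-\check e=Y$ outside an event of probability at most $2p$. By (A2),

$$
(1-2\gamma(p))\,T\le Q(e_+-\check e)=2Q(e_+)+2I(e_+,\check e)\le2\,[Q(e_+)+2I(e_+,e_-)].
$$

This proves (A4).

### 4. Proof of Lemma 1

We first find a possibly unbounded $w'$ with $\tilde J(w)\le\Gamma_*\tilde J(w')$.

In case (a), take $w'=\max(w,Y)$. By (A3), $\tilde J(w)\le(\gamma+\delta)T$. The definition of $\Gamma$ gives $\Gamma(\frac12-\gamma)=(1-\Gamma)(\gamma+\delta)$. So (A4) yields

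$$
\Gamma\tilde J(w')\ge\Gamma\tilde J(w)+(1-\Gamma)(\gamma+\delta)T\ge\tilde J(w).
$$

In case (b), take $w'=Y$ and use (A2) with $p=\rho/2$. In case (c), take $w'=Y_+$. Then $\tilde J(w)\le T$, while (A4) applied to the zero variable gives $\tilde J(Y_+)\ge T/2$.

Next, clip $w'$ to $[-M_1,M_1]$, with $M_1\ge M$. Clipping does not increase $Q$. It changes the linear term by at most $2\sqrt{q_0}\,\|(|Y|-M_1)_+\|_2$. Since $\mathbb EY^2\le q_0(6M^2/\varepsilon)^2$, this is below $\varepsilon/(2\Gamma_*)$ for some $M_1$ independent of $q$, $\nu$ and $\zeta$.

If $\Lambda=\Lambda_0$ or $\Gamma_*\mathbb Ew'^2\ge M^2$, the lemma follows. Otherwise, add to $w'$ the constant $\pm M/\sqrt{\Gamma_*}$, with the plus sign when $\mathbb Ew'\ge0$. This ensures $\Gamma_*\mathbb Ew'^2\ge M^2\ge\mathbb Ew^2$, and lowers $\Gamma_*\tilde J(w')$ by at most $3\Lambda M^2=\varepsilon/2$. The lemma then holds with $M'=M_1+M/\sqrt{\Gamma_*}$. ∎

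## Appendix B: Cavity method

Let $P/n\to\nu>0$. Let $\mathcal A$ be a finite family of vectors $a\in\mathbb R^P$, each with a real cost $c(a)$. For a finite set $\mathcal W\subset\mathbb R^m$ and a standard Gaussian $P\times m$ matrix $X$, define

$$
E(\mathcal W)=\mathbb E\min_{a\in\mathcal A,\,w\in\mathcal W}\Big[c(a)+\tfrac12\big|a-Xw/\sqrt n\big|^2\Big].
$$

**Proposition 2.** *Fix a finite set $\Sigma\subset S$ containing $0$, a constant $C_1$, and $\varepsilon\in(0,1)$. There is a finite set $\Sigma'\subset S'$ containing $0$ with the following property. For every $C_2$ and all large $n$, uniformly over families with $|\mathcal A|\le e^{C_2n}$ and $\max|a|^2\le C_1n$,*

$$
E\big(\Sigma'^{\,\lceil(\Gamma_*+\varepsilon)n\rceil}\big)\le E\big(\{w\in\Sigma^n:|\operatorname{supp}w|\le\rho n\}\big)+\varepsilon n .
$$

The proof adds columns one at a time, in the spirit of [13].

### 1. A result from spin glass theory

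Consider random probability measures, with averages $\langle\cdot\rangle$, on a fixed ball of a Hilbert space. Let $R_{ll'}$ be the inner products of independent samples. Suppose that this array converges in law, and that the limit has a deterministic constant diagonal $q$. Suppose also that the limit satisfies the Ghirlanda–Guerra identities

$$
k\,\mathbb E[fR_{1,k+1}^p]=\mathbb E[f]\,\mathbb E[R_{12}^p]+\sum_{l=2}^k\mathbb E[fR_{1l}^p]
$$

for all $p\ge1$, $k\ge2$ and continuous functions $f$ of $(R_{ll'})_{l,l'\le k}$. Let $h_1,\dots,h_d$ be independent centered Gaussian fields whose covariance is the inner product. For $\beta>0$ and convex Lipschitz $\psi$,

$$
\frac1\beta\mathbb E\ln\Big\langle e^{\beta\sum_{i\le d}\psi(h_i)}\Big\rangle\longrightarrow d\,\sup_v\mathbb E\Big[\psi\Big(Z_q+\int_0^q\zeta v\,dt\Big)-\frac12\int_0^q\zeta v^2dt\Big]. \tag{B1}
$$

Here $\zeta(t)=\beta\,\mathbb P(R_{12}\le t)$ in the limit, and $v$ ranges over bounded progressively measurable processes.

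This is a standard consequence of Panchenko's ultrametricity theorem [14]. The left side is continuous in the law of the array, by truncation and polynomial approximation. The limiting array can be approximated by Ruelle cascades, on which the left side is given by the Parisi recursion [15, Section 1.3 and Chapter 2]. The recursion is additive over independent fields, and its control form is given in [16].

Now take $\psi(h)=\max_w[wh-\nu w^2/2-\tau\mathbf 1_{w\ne0}]$, with $\tau\ge0$ and $w$ in a compact set. For a given random variable $w$, the best control is $v_t=w_t$. The supremum in (B1) thus equals

$$
\sup_w\big[\tfrac12J(w)-\tau\,\mathbb P(w\ne0)\big], \tag{B2}
$$

over random variables with values in that set. This martingale form, and the randomization at time zero, follow Mourrat [17].

### 2. Hybrid system

Put $\varepsilon'=\varepsilon/10$. Apply Lemma 1 with error $\varepsilon'$, $q_0=2C_1+2$, and $M$ such that $\Sigma\subset[-M,M]$. Let $\Sigma'$ be a grid in $S'\cap[-M',M']$ of mesh at most $\sqrt{\varepsilon'/\nu}$, containing zero and the endpoints. Define

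$$
\psi_\tau(h)=\max_{w\in\Sigma}\big[wh-\tfrac\nu2w^2-\tau\mathbf 1_{w\ne0}\big],\qquad \bar\psi(h)=\max_{w\in\Sigma'}\big[wh-\tfrac\nu2w^2\big]\ge0.
$$

For every $h$, the value $\bar\psi(h)$ is within $\varepsilon'$ of the maximum over the whole interval.

The system $(j,m)$ has $j\le n$ source columns with weights in $\Sigma$, and $m\le3n$ target columns with weights in $\Sigma'$. Let $k$ be the number of non-zero source weights, and let $r=a-Xw/\sqrt n$. The energy is

$$
\mathcal E=c(a)+\tfrac12|r|^2+V(k-\rho j),\qquad V(x)=x_+^2/\sqrt n .
$$

Fix $\beta$ so that $C_2+\ln|\Sigma|+3\ln|\Sigma'|\le\beta\varepsilon'$. Constants below may depend on $\beta$, $\Sigma$ and $\Sigma'$. All estimates are uniform in $j$, $m$ and the family.

Let $s$ be the projection of $r/(D\sqrt n)$ on the unit ball. We choose $D$ so that the projection is inactive for all configurations whenever $\|X\|\le C\sqrt n$. The complementary event is exponentially unlikely, and contributes $o(1)$ to the expectations below. We add the perturbation

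$$
\mathcal H(s)=\omega^2u_0|s|^2+\omega\sum_{p\ge1}2^{-p}u_p\,\mathcal G_p(s),\qquad\omega=n^{3/10}.
$$

Here $u_p\in[1,2]$, and the $\mathcal G_p$ are independent centered Gaussian fields with covariance $(s\cdot s')^p$. Set

$$
\mathcal Z=\sum_{a,w}e^{-\beta\mathcal E+\mathcal H(s)},\qquad F_u(j,m)=\beta^{-1}\mathbb E\ln\mathcal Z .
$$

By Jensen's inequality, the perturbation changes $F_u$ by $O(\omega^2)$. Hence

$$
|F_u(j,m)+\mathbb E\min\mathcal E|\le\varepsilon'n+o(n). \tag{B3}
$$

Let $\mathcal Y=\frac12|r|^2+V(k-\rho j)$. We have $\frac\beta2\langle\mathcal Y\rangle\le\ln\langle e^{\beta\mathcal Y/2}\rangle$. In the last average, bound the numerator using $\mathcal Y\ge0$, and keep only $w=0$ in the denominator. This gives, for large $n$,

$$
\mathbb E\langle\mathcal Y\rangle\le(C_1+2\varepsilon')n+o(n)\le(C_1+1)n. \tag{B4}
$$

In particular, $\mathbb E\langle k\rangle\le\rho j+O(n^{3/4})$.

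### 3. Adding columns

Let $\langle\cdot\rangle_c$ be the Gibbs average of the system $(j-1,m)$. Add $d\le2$ Gaussian columns $x_i$ with weights $w_i$, and put $h_i=r\cdot x_i/\sqrt n$. The quadratic energy changes by

$$
-\sum_iw_ih_i+\frac1{2n}\sum_{i,i'}w_iw_{i'}\,x_i\cdot x_{i'},
$$

and $x_i\cdot x_{i'}/n\to\nu\mathbf 1_{i=i'}$ in $L^1$.

The new columns also move the argument of $\mathcal H$. To see that this is negligible, interpolate between $\mathcal H$ at the new argument and an independent copy at the old one. The inner product of two vectors $s$ changes by at most $C/n$ times the sum of the $|h_i|$ of both configurations and the $|x_i|^2/n$. By Gaussian integration by parts, the derivative of the free energy along the interpolation is at most

$$
C\omega^2n^{-1}\,\mathbb E\Big\langle1+\sum_i|h_i|\Big\rangle_{\rm int}+o(1)
$$

in absolute value.

Let $\langle\cdot\rangle_0$ be the product of the unperturbed cavity measure and the uniform measure on the new weights. It does not depend on the new columns. The interpolating measure is its tilt by a factor $e^{\mathcal L}$, where $\mathcal L$ contains the new energy terms and the perturbation. For a small constant $c_0>0$, Jensen's inequality and Gaussian integration give

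$$
c_0\,\mathbb E\langle h_i^2\rangle_{\rm int}\le\ln\mathbb E\langle e^{\mathcal L+c_0h_i^2}\rangle_0-\mathbb E\langle\mathcal L\rangle_0\le C\omega^2 ,
$$

conditionally on old columns with $\|X\|\le C\sqrt n$. The total error is thus $O(\omega^3/n)+o(1)=o(1)$.

For target columns we conclude that

$$
F_u(j-1,m+d)-F_u(j-1,m)\ge\frac1\beta\mathbb E\ln\Big\langle e^{\beta\sum_{i\le d}\bar\psi(h_i)}\Big\rangle_c-o(1). \tag{B5}
$$

A source column also changes the penalty. Assume $j\ge n^{9/10}$. In the system $(j,m)$, write $x=k-\rho j$ and $\chi=\mathbf 1_{w_j\ne0}-\rho$. Then

$$
V(x)-V(x-\chi)\ge V'(x)\chi-n^{-1/2}.
$$

The source columns are exchangeable. Therefore $\mathbb E\langle V'(x)\chi\rangle=\mathbb E\langle V'(x)x\rangle/j\ge0$, and $\mathbb E\langle\chi\rangle\le o(1)$ by (B4).

Fix $\tau\ge0$. By Jensen's inequality, replacing $V(x)$ with $V(x-\chi)+\tau\chi$ lowers $F_u(j,m)$ by at most $o(1)$. Since $V(x-\chi)$ is the penalty of the cavity system, we obtain

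$$
F_u(j,m)-F_u(j-1,m)\le\tau\rho+\varepsilon'+\frac1\beta\mathbb E\ln\big\langle e^{\beta\psi_\tau(h_1)}\big\rangle_c+o(1). \tag{B6}
$$

The term $\varepsilon'$ bounds $\beta^{-1}\ln|\Sigma|$.

### 4. Overlap structure

Given $X$, the variance of $\ln\mathcal Z$ is $O(\omega^2)$. Its mean over the fields $\mathcal G_p$ is locally Lipschitz in $X$ for the Frobenius norm, with constant $C(\sqrt n+\|X\|+\omega^2/\sqrt n)$. The last term comes from Gaussian interpolation, because $s$ is $O(n^{-1/2})$-Lipschitz in $X$. The Gaussian Poincaré inequality then gives

$$
\mathbb E|\ln\mathcal Z-\mathbb E\ln\mathcal Z|=O(\sqrt n)=o(\omega^2),
$$

uniformly for $u_p\in[0,3]$.

Since $\ln\mathcal Z$ is convex in each $u_p$, the usual argument [15, Section 3.2] applies. On average over independent uniform $u_p\in[1,2]$, it gives

$$
\mathbb E\big\langle\big||s|^2-\mathbb E\langle|s|^2\rangle\big|\big\rangle=o(1),\qquad \mathbb E\big\langle|\mathcal G_p-\mathbb E\langle\mathcal G_p\rangle|\big\rangle=o(\omega)\quad(p\ge1).
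$$

The first estimate makes the self-overlap deterministic. Gaussian integration by parts in the second then gives each Ghirlanda–Guerra identity, with an error whose average over $u$ tends to zero.

### 5. Proof of Proposition 2

Let $d\in\{0,1,2\}$ be random with mean $\Gamma_*$, and set

$$
\mathcal D_u=F_u(j,m)-\mathbb E_dF_u(j-1,m+d).
$$

We claim that $\mathbb E_u\mathcal D_u\le5\varepsilon'$ for large $n$, uniformly over $n^{9/10}\le j\le n$, $m\le2n$ and the family.

Suppose that this fails along a sequence. By (B5), and (B6) with $\tau=0$, the variable $\mathcal D_u$ is bounded above by a constant. So $\mathcal D_u>4\varepsilon'$ on a set of parameters whose measure is bounded below. We may choose $u=u(n)$ in this set so that all the errors of the previous subsection tend to zero. It suffices to consider countably many of them, by taking $f$ to be a monomial.

Along a subsequence, the cavity laws of $r/\sqrt n$ then satisfy the hypotheses of (B1), with $q\le q_0$ by (B4). Formulas (B1) and (B2) apply to (B5) and (B6) with the same $q$ and $\zeta$.

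Randomization at time zero makes the set of pairs $(\mathbb P(w\ne0),J(w))$ convex, and this set contains $(0,0)$. Lagrange duality therefore gives

$$
\inf_{\tau\ge0}\ \sup_w\big[\tfrac12J(w)+\tau(\rho-\mathbb P(w\ne0))\big]=\sup_{\mathbb P(w\ne0)\le\rho}\tfrac12J(w),
$$

where $w$ takes values in $\Sigma$. Lemma 1 and the choice of $\Sigma'$ now imply

$$
\limsup\mathcal D_u\le\varepsilon'+\varepsilon'/2+\Gamma_*\varepsilon'<4\varepsilon'.
$$

This contradiction proves the claim.

Start from $(n,0)$ and apply the claim, with independent copies of $d$, until $j_0=\lceil n^{9/10}\rceil$ source columns remain. By (B3), the expected minimal energy increases by at most $7\varepsilon'n+o(n)$. Setting the remaining source weights to zero moves $r$ by $O(\sqrt{j_0})$, which costs $o(n)$.

The number of target columns is at most $(\Gamma_*+\varepsilon)n$ with probability tending to one. The exceptional event costs $o(n)$, since every minimal energy lies between $\min c$ and $\min c+C_1n/2$. Further columns can only lower the minimum. Finally, the penalty of the system $(n,0)$ vanishes on vectors with at most $\rho n$ non-zero entries. ∎

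## Appendix C: Critical capacity

Set $x=(\xi-f_{\rm in})/\sqrt{f_{\rm in}(1-f_{\rm in})}$ and $y_l^\mu=x_l^\mu\cdot W_l/\sqrt n$. The variables $x$ are independent, bounded and centered, with unit variance. Let $X_l$ be their matrix on branch $l$.

Because the thresholds are free, the storage condition in (1) says that $y^\mu\in b+V_{\sigma^\mu}$ for some common $b\in\mathbb R^K$. Here $V_0$ and $V_1$ are fixed sets. If each $y^\mu$ is within $\eta$ of $b+V_{\sigma^\mu}$ in the supremum norm, the patterns are still stored with tolerance $\eta/2$.

### 1. Correcting small errors

We reserve a few synapses to correct the remaining errors, an idea that goes back to Kim and Roche [18].

**Lemma 3.** *Let $X$ be a $P\times k$ matrix of normalized inputs. Fix $r\in\mathbb R^P$, $\eta_0>0$ and an integer $1\le s\le P$ with $|r|^2\le\eta_0^2s$. With probability at least $1-C\sqrt{s\ln(eP/s)/k}$, there is $v\in[0,C|r|/k]^k$ with $|Xv-r|_\infty\le\eta_0$. The constant $C$ depends only on $f_{\rm in}$.*

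*Proof.* Let $x_i$ be the columns of $X$. By convex separation, a solution in $[0,v_*]^k$ exists if every unit vector $u$ satisfies

$$
u\cdot r\le v_*\sum_i(x_i\cdot u)_++\eta_0|u|_1 .
$$

This is automatic when $|u|_1\ge\sqrt s$. The other unit vectors lie in twice the convex hull of the $s$-sparse unit vectors [19]. For these, symmetrization and contraction [20], followed by a net bound for sub-Gaussian variables, give

$$
\mathbb E\sup_u\Big|\sum_i\big[(x_i\cdot u)_+-\mathbb E(x_i\cdot u)_+\big]\Big|\le C\sqrt{ks\ln(eP/s)} .
$$

Also $\mathbb E(x_i\cdot u)_+=\frac12\mathbb E|x_i\cdot u|\ge c>0$, because the fourth moment is bounded. By Markov's inequality, with the stated probability we have $\sum_i(x_i\cdot u)_+\ge ck/2$ for all these $u$. Take $v_*=2|r|/(ck)$. ∎

### 2. Reduction to finite sets

Let $\alpha$ be attainable in the source class, and restrict $n$ to the sequence in the definition. Let $M$ be a large integer and $L=\sqrt M$. In this subsection, constants do not depend on $M$ unless indicated.

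With probability at least $\eta/2$, a solution exists, $\|X_l\|\le C\sqrt n$ for all $l$, and each label occurs at least $cn$ times. Then $\sum_\mu|y^\mu|^2\le Cn$. Both sets $b+V_\sigma$ therefore meet a ball of fixed radius $M_0$ about the origin.

For each $b$ with this property, take the points of $b+V_\sigma$ of norm at most $M$. Round their coordinates toward zero to multiples of $1/M$, and call the resulting set $T_\sigma$. The number of possible pairs $(T_0,T_1)$ is finite and independent of $n$. For each pair,

$$
d_\mu:=\operatorname{dist}(y^\mu,T_{\sigma^\mu})\le|y^\mu|+M_0 .
$$

Round the weights of the solution in the same way. This preserves their signs, sparsity and norm bound, and moves $y$ by at most $C\sqrt n/M$. Before rounding, at most $Cn/M^2$ patterns have $|y^\mu|>M$. Hence

$$
\sum_\mu\min(d_\mu^2,L)\le CLn/M^2. \tag{C1}
$$

Call a rounded weight *large* if its absolute value exceeds $M$. A branch has at most $R^2n/M^2$ large weights, and the corresponding integers $M|W_{li}|$ sum to at most $R^2n$. There are thus at most $\exp(Cn\ln M/M^2)$ choices for their positions and values. For one deterministic choice, (C1) can be achieved with probability at least $\frac\eta2\exp(-Cn\ln M/M^2)$. We freeze the large weights at this choice.

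Minimize the left side of (C1) over the pairs $(T_0,T_1)$ and over the remaining weights in $\Sigma=S\cap M^{-1}\mathbb Z\cap[-M,M]$, keeping the sparsity and norm constraints. Changing one pattern and its label changes the minimum by at most $L$. The bounded differences inequality then shows that the expected minimum is at most $CLn\sqrt{\ln M}/M$.

We now remove the truncation at $L$, one pattern at a time. Take a minimizer of the current sum with term $\mu$ omitted, and let $d$ be its distance on pattern $\mu$. This minimizer is independent of the pattern, so $\mathbb Ed^4\le C$.

If $d^2<L$, every minimizer of the full sum also has $d_\mu^2<L$, and removing the truncation changes nothing. Otherwise it raises the minimum by at most $d^2$. The expected increase is at most $C/L$ per pattern. Altogether,

$$
\mathbb E\min_{W,\,a\in\mathcal A}|y-a|^2\le Cn\sqrt{\ln M/M}, \tag{C2}
$$

where $\mathcal A$ is the union of the products $\prod_\mu T_{\sigma^\mu}$ over all pairs. We have $|\mathcal A|\le e^{C(M)n}$ and $|a^\mu|\le M$. We now drop the norm constraint, and add inputs so that each branch has $n$ unfrozen ones. Both changes preserve (C2).

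### 3. Binary and Gaussian inputs

The expectation in (C2) changes by $o(n)$ when the unfrozen inputs are made Gaussian. This holds for $O(n)$ weights in any fixed finite alphabet, with or without a sparsity constraint.

To see this, replace the minimum by a free energy at inverse temperature $\beta$, with error $O(n/\beta)$. Then use Lindeberg's method [21], conditionally on the labels. Write $r^\mu=a^\mu-y^\mu$. The third derivative with respect to one input of pattern $\mu$ is at most $C_\beta n^{-3/2}\langle1+|r^\mu|^3\rangle$ in absolute value.

Removing the Boltzmann factor of pattern $\mu$ can only increase this average, because that factor is a decreasing function of $|r^\mu|$. The resulting measure is independent of the inputs of pattern $\mu$. Under it, the expected third moment is bounded, since $|a^\mu|\le M$ and the weights have norm $O(\sqrt n)$. Setting the replaced input to an intermediate value $x$ only adds a term $O(|x|^3)$.

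The $O(n^2)$ replacements therefore cost $O_\beta(\sqrt n)$. Let $n\to\infty$ and then $\beta\to\infty$.

### 4. Proof of Theorem 1

Fix $\varepsilon\in(0,1)$ and a much smaller $\varepsilon_1>0$. Choose $M$ so that the bound (C2) is below $\varepsilon_1n$, $R^2/M^2\le\varepsilon$ and $1/M\le\eta/2$.

Pass to Gaussian inputs. Apply Proposition 2, with $\nu=\alpha K$ and error $\varepsilon_1/K$, to each branch in turn. In doing so, condition on the labels, the frozen inputs and the inputs of the other branches. The vectors of the family are the $a_l$ minus the frozen contribution, and the costs are the minimal energies of the other branches. These vectors have norm $O(\sqrt n)$ outside an exponentially unlikely event, whose contribution is negligible.

Now return to binary inputs. Each branch has $\lceil(\Gamma_*+\varepsilon)n\rceil$ weights in a finite subset of $S'$, in addition to its frozen weights, and

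$$
\mathbb E\min|y-a|^2\le4\varepsilon_1n .
$$

In case (c), make the frozen weights positive by changing the signs of their normalized inputs. This preserves the distribution because $f_{\rm in}=1/2$.

With probability at least $3/4$, the minimum is at most $16\varepsilon_1n$. Add $\lceil\varepsilon n\rceil$ fresh inputs to each branch, and apply Lemma 3 to its residual with $\eta_0=\eta/2$. If $\varepsilon_1$ is small enough, all $K$ corrections succeed with probability at least $3/4$. The new weights $\sqrt n\,v$ are non-negative and bounded. Every $y^\mu$ is then within $\eta$ of $b+V_{\sigma^\mu}$, for a common $b$.

All $P$ patterns are thus stored with tolerance $\eta/2$ and probability at least $1/2$, using at most $n'=\lceil(\Gamma_*+4\varepsilon)n\rceil$ inputs per branch. Multiplying the weights by $\sqrt{n'/n}$ restores the normalization of Section I. Every load below $\alpha/(\Gamma_*+4\varepsilon)$ is therefore attainable in the target class. Let $\varepsilon\to0$. ∎

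## Appendix D: Limit of small output coding level

We prove Theorem 2. Write $f=f_{\rm out}$ and $t=\sqrt{2\ln(1/f)}$. Let $D$ be the claimed limit, and fix $\varepsilon\in(0,1)$. Let $P_1$ be the number of patterns with label 1, and set

$$
z_i=P_1^{-1/2}\sum_{\mu:\,\sigma^\mu=1}x_i^\mu .
$$

Given the labels, the $z_i$ are independent and asymptotically standard Gaussian, with bounded fourth moments. The supremum of $(z\cdot W)_+^2/|W|^2$ over allowed $W$ is the sum of the $\lfloor\rho n\rfloor$ largest values of $(z_i)_+^2$, or of $z_i^2$ for signed weights. It equals $(D+o(1))n$ in probability.

### 1. Upper bound

Take $\alpha=(1+\varepsilon)D/(ft^2)$. A solution has $y^\mu\ge b+\eta$ for label 1 and $y^\mu\le b-\eta$ for label 0, for some $b$.

Write $W=W'+W''$, where $W''$ contains the entries larger than $n^{1/4}$ in absolute value, and let $s=|W'|/\sqrt n$. The vector $W''$ has $O(\sqrt n)$ non-zero entries, so $z\cdot W''=o(n)$ uniformly. Averaging over the patterns with label 1 gives

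$$
b+\eta\le st/\sqrt{1+\varepsilon}+o(1). \tag{D1}
$$

For a fresh input $x$, the law of $x\cdot W'/\sqrt n$ is uniformly close to $\mathcal N(0,s^2)$ in the Lévy metric. Independently, $x\cdot W''\ge0$ with probability at least $c(f_{\rm in})>0$, by the Paley–Zygmund inequality. Put $u=(1-\varepsilon/4)t$. For large $n$, the half-space $\{y>su-\eta\}$ then has probability at least $cH(u)/2$.

By the $\epsilon$-net theorem [22], with probability tending to one, every half-space of probability at least $C\alpha^{-1}\ln\alpha=O(ft^4)$ contains a pattern with label 0. For small $f$, this quantity is below $cH(u)/2$. Hence $b>su$, which contradicts (D1).

### 2. Lower bound

Take $\alpha=(1-\varepsilon)D/(ft^2)$, and reserve $\varepsilon_1n$ inputs. On the others set $W_i=\varphi(z_i)$. Here $\varphi$ is bounded and continuous, has the allowed sign, and is supported on a set of Gaussian measure at most $\rho-2\varepsilon_1$. For small $\varepsilon_1$, approximating a multiple of the identity on the optimal Gaussian tails gives

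$$
(1-\varepsilon_1)\,\mathbb E\varphi(z)^2=1,\qquad (1-\varepsilon_1)\,\mathbb E[z\varphi(z)]>(1+\varepsilon/4)\sqrt{(1-\varepsilon)D},
$$

where $z$ is a standard Gaussian. These choices do not depend on $f$.

For label 0, $y^\mu$ is asymptotically standard Gaussian, with bounded fourth moment. For label 1, it is a sum of independent terms with mean at least $(1+\varepsilon/4)t$ and variance at most $\sup\varphi^2$.

Let $r$ be the smallest correction that makes $y^\mu+r^\mu\le t$ for label 0 and $y^\mu+r^\mu\ge(1+\varepsilon/4)t$ for label 1. Since $\mathbb E(z-t)_+^2\le f$, we have $|r|^2\le CfP\le Cn/t^2$ with probability at least $1/2$.

Apply Lemma 3 to the reserved inputs, with $\eta_0=\varepsilon t/16$ and $s$ of order $n/t^4$. Then $s\ln(eP/s)=O(n/t^2)$, so for small $f$ the correction succeeds with probability at least $1/2$. The two classes are then separated by $\varepsilon t/8$, with bounded weights of which at most $\rho n$ are non-zero. Thus $\alpha$ is attainable. Letting $\varepsilon\to0$ in both bounds proves the theorem. ∎
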